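# Distribution-Free Testing for Every Small Projection-Closed Class with a Sublinear Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which classes of Boolean functions are easier to test than to learn when the underlying distribution is arbitrary and unknown. Dolev and Ron (*Theory of Computing, 2011*) showed that monomials form such a class, by testing them with $O(\sqrt n\log n/\varepsilon)$ queries. Chen and Xie (*SODA 2016*) later showed that the right exponent for monomials is $1/3$.

We prove that the bound of Dolev and Ron is an instance of a general law. Let $\mathcal C$ be *any* class that is closed under substituting variables and constants for variables, and that contains $2^{o(n\log n)}$ functions of $n$ variables. Then for every fixed $\varepsilon$, the class $\mathcal C$ has a one-sided error distribution-free tester that makes $O(\sqrt n\log n)$ queries. This covers, for example, sparse polynomials of any degree, and circuits with a bounded number of AND, OR and MOD gates of any fan-in.

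The exponent $1/2$ cannot be lowered, and the theorem fails for classes of size $2^{O(n\log n)}$. We also prove a dichotomy. Such a class is testable with $O(\log n)$ queries unless it contains all monotone monomials (up to complementing the inputs or the output), in which case it requires $\widetilde\Omega(n^{1/3})$ queries.

**Key words and phrases:** property testing, distribution-free testing, Boolean functions, projections, monomials

## 1 Introduction

A distribution-free tester for a class $\mathcal C$ can query an unknown function $f$ and sample an unknown distribution $D$. It must tell the case $f\in\mathcal C$ from the case that $f$ is far, under $D$, from every member of $\mathcal C$. A proper PAC learner yields such a tester [16]. A central problem of the area, and the motivation of Dolev and Ron [14], is therefore to identify the classes for which testing is substantially cheaper than learning.

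There are two general positive results. One is for classes that can be self-corrected and tested under the uniform distribution [17]. The other is for classes of juntas [6, 8]. Beyond these, progress has been made one class at a time:

- Glasner and Servedio [15] proved that monomials require polynomially many queries. Dolev and Ron [14] gave a tester with $O(\sqrt n\log n/\varepsilon)$ queries, and Chen and Xie [11] determined the complexity to be $\widetilde\Theta(n^{1/3})$ for constant $\varepsilon$.
- Chen, Fei and Patel [7] tested decision lists with $\widetilde O(n^{11/12})$ queries.
- Halfspaces require $\widetilde\Omega(n)$ queries [9].

**Our results.** Call a class *closed* if it is closed under projections, that is, under replacing variables by other variables or by constants. Call it *small* if it has $2^{o(n\log n)}$ members on $n$ variables. For every constant $s$, the following classes are small and closed:

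- $s$-sparse polynomials over $\mathbb F_2$, and signs of $s$-sparse real polynomials, of any degree;
- DNF formulas, decision lists and decision trees built from $s$ monomials of any length;
- circuits with $s$ gates of unbounded fan-in over AND, OR, NOT and $\mathrm{MOD}_m$, for fixed $m$;
- every closed subclass of these.

Our main result is that **every small closed class has a one-sided error distribution-free tester with $O(\sqrt n\log n)$ queries**, for every fixed $\varepsilon$ (Theorem 4.7). For the classes in the first three items we get $O(\sqrt n\log n/\varepsilon)$ for all $\varepsilon\ge n^{-1/2}$, which is the bound of [14]. In contrast, learning a small closed class takes $\Omega(n)$ queries, unless its members have boundedly many relevant variables (Remark 3.4).

Three further theorems show that the result is sharp. Their lower bounds hold for adaptive testers with two-sided error.

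1. *Monomials are the only obstacle to very efficient testing.* If a small closed class contains arbitrarily long ANDs, ORs, NANDs or NORs, then it requires $\widetilde\Omega(n^{1/3})$ queries. Otherwise $O(\log n)$ queries suffice (Theorem 5.3).
2. *The exponent $1/2$ is optimal.* For every $\gamma>0$, some small closed class requires $\Omega(n^{1/2-\gamma})$ queries (Theorem 6.1). So the improvement of [11] does not extend to this setting.
3. *The size condition is optimal.* Some closed class of size $2^{O(n\log n)}$ requires $\Omega(n)$ queries (Theorem 6.2).

These are results about query complexity. The hidden constants are very large, and we make no claim about running time.

**Monomials vs. general classes.** The tester of [14] explains each negative example by one variable, which it finds by binary search from a reference point. Three difficulties arise for general classes.

First, a function that combines several monomials and parities does not reveal their individual values. Second, one monomial can hide the variables of another, so that a variable may be essential and yet impossible to find with $o(n)$ queries. Third, the constraints that define the class can tie together the behavior of a variable in several parts of the cube. The last difficulty is what drives the exponent up to $1/2$.

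**Our tester: Ideas and techniques.** We first prove a structure theorem. In a small closed class, the variables of each function fall into boundedly many sets of interchangeable variables. The function depends on each set only through its numbers of zeros and ones, counted up to a fixed threshold and then modulo a fixed period.

The tester maintains a bounded set $K$ of variables. If $K$ contains many variables from one of the interchangeable sets, then they can simulate the effect of all the others. We group $O(\sqrt n)$ sample points according to the subfunction that they induce on $K$, and record which coordinates vary in each group. A fresh point typically violates the recorded pattern in only $O(\sqrt n)$ coordinates, and these can be examined one by one. On the varying coordinates, with few exceptions, the function should behave like a homomorphism into a finite abelian group. This can be tested and self-corrected.

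If all checks pass, they certify that $f$ is close to a function that is itself close to the class. If $f$ is in the class and the checks keep failing, then we can enlarge $K$ in a way that increases a bounded potential. Variables that never cause a failure need not be found.

**Other related work.** Closure under projections is a standard condition (see, e.g., [19]). Bshouty [6] uses it in his distribution-free testers for subclasses of juntas, which is the closest earlier general result. Verifying a hypothesis without writing it down is the idea of testing by implicit learning [12]. Blais, Weinstein and Yoshida [3] use symmetric variables as a workspace when testing under the uniform distribution. Our refinement of $K$ resembles Angluin's algorithm for learning automata [1]. Long terms are also the main difficulty in the recent tester for DNF formulas in the relative-error model [10].

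Our structure theorem is analogous to the jump from exponential to factorial size in hereditary graph classes [2]. Its proof adapts classical arguments of Morse and Hedlund [18] and of Bochert (see [13, Section 3.3]). The lower bound in Section 5 extends the constructions of [15] and [11].

**Organization.** Section 2 contains definitions and Section 3 the structure theorem. The tester is described and analyzed in Section 4. Section 5 proves the dichotomy, and Section 6 proves the two optimality results.

**Further research.** We do not know which exponents in $[1/3,1/2]$ occur, or whether a single small class requires $n^{1/2-o(1)}$ queries. It would also be interesting to determine which closed classes of size $2^{O(n\log n)}$ have sublinear testers.

## 2 Preliminaries

A *class* is a sequence $\mathcal C=\{\mathcal C_n\}$, where $\mathcal C_n$ is a non-empty set of functions from $\{0,1\}^n$ to $\{0,1\}$. We write $\mathrm{dist}_D(f,g)=\Pr_{x\sim D}[f(x)\ne g(x)]$ and $\mathrm{dist}_D(f,\mathcal C)=\min_{g\in\mathcal C_n}\mathrm{dist}_D(f,g)$.

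**Definition 2.1 (Distribution-free testing).** A tester for $\mathcal C$ receives $n$, $\varepsilon$, query access to $f$, and samples from an unknown $D$. With probability at least $2/3$ it must accept if $f\in\mathcal C$, and reject if $\mathrm{dist}_D(f,\mathcal C)>\varepsilon$. It has *one-sided error* if it always accepts members of $\mathcal C$. Samples count as queries.

**Definition 2.2 (Small closed classes).** A *projection* of $f:\{0,1\}^N\to\{0,1\}$ is a function of the form $g(x_1,\dots,x_n)=f(z_1,\dots,z_N)$, where each $z_i$ belongs to $\{x_1,\dots,x_n,0,1\}$. A class is *closed* if it contains all projections of its members. It is *small* if $\log|\mathcal C_n|=o(n\log n)$.

Two variables are *twins* of $f$ if exchanging them does not change $f$. This is an equivalence relation, and its classes are the *twin classes* of $f$. The function is *symmetric in* a set $B$ if $B$ lies within one twin class. The *count* of $x$ on $B$ is the pair (number of zeros, number of ones) of $x$ in $B$.

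As in [14], $x^{\neg Z}$ is the point $x$ with the coordinates in $Z$ flipped. We write $Z_{<j}$ and $Z_{\le j}$ for the prefixes of a set $Z\subseteq[n]$. If a condition holds for $\emptyset$ and fails for $Z$, then *binary search* uses $O(\log n)$ evaluations to find $j\in Z$ such that the condition holds for $Z_{<j}$ and fails for $Z_{\le j}$.

We use the linearity test in the following form.

**Fact 2.3 ([4]).** *Let $\Theta$ be a map between finite abelian groups. If $\Pr_{v,r}[\Theta(v)+\Theta(r)\ne\Theta(v+r)]\le 1/20$, then $\Theta$ agrees with some homomorphism on at least $9/10$ of its domain.*

## 3 The structure of small closed classes

Throughout Sections 3–5, $\mathcal C$ is a small closed class.

### 3.1 Counts and twins

Given an integer $p\ge2$, call $a,a'\in\mathbb N$ *equivalent* if $a=a'$, or if $a,a'\ge p$ and $a\equiv a'\pmod p$. Vectors are equivalent if they are equivalent in every coordinate. Equivalence respects addition and has finitely many classes.

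**Lemma 3.1.** *There is $p\ge2$ with the following property. If $f\in\mathcal C$ is symmetric in $B$, and $x,x'$ agree outside $B$ and have equivalent counts on $B$, then $f(x)=f(x')$.*

*Proof.* By fixing the variables outside $B$, we may assume that $f$ is a symmetric function of $N$ variables. Let $s_i$ be its value at weight $i$. Since $\mathcal C$ is small, we can fix $r\ge2$ and $m=4r$ such that $|\mathcal C_{2m}|<r^m$.

Let $0\le a\le N-rm$. For each $w\in\{0,\dots,r-1\}^m$, the function
$$(x,y)\mapsto s_{\,a+\sum_{l\le m}w_lx_l+\sum_{l\le m}y_l}$$
is a projection of $f$ on $2m$ variables. For each $l$ it determines the window $(s_i,\dots,s_{i+m})$ with $i=a+w_l$. If the windows with $a\le i<a+r$ were all distinct, we would obtain $r^m$ distinct functions. Hence two of these windows coincide, and there is $1\le d_a<r$ such that
$$s_l=s_{l+d_a}\qquad\text{for } a+r\le l\le a+m. \tag{3.1}$$

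We show by induction that $s_l=s_{l+d_0}$ whenever $r\le l\le N-rm$. For $l\le m$ this is (3.1). For $l>m$, let $a=l-2r$ and $d=d_a$. Then
$$s_l=s_{l-d}=s_{l-d+d_0}=s_{l+d_0},$$
where the middle equality is the induction hypothesis and the other two follow from (3.1).

Let $p\ge rm$ be a multiple of $r!$. If weights $i<i'$ give equivalent counts, then $i\ge p$, $i'\le N-p$ and $p$ divides $i'-i$. Therefore $s_i=s_{i'}$. □

Fix such a $p$. Every positive multiple of $p$ has the same property.

**Lemma 3.2.** *There is $k$ such that every $f\in\mathcal C$ has at most $k$ twin classes.*

*Proof.* Suppose that $f$ has $t$ twin classes, and let $R$ contain one representative of each. In every class with more than $2p+1$ variables, keep the representative and $2p$ other variables, and merge the rest into a single variable. The resulting projection $f'$ has at most $(2p+2)t$ variables.

We claim that no two members of $R$ are twins of $f'$. Take an input on which exchanging them changes $f$. It suffices to make the merged variables of each class equal, while preserving the representatives and the equivalence classes of the counts. Let $(a_0,a_1)$ be the count on a class without its representative. If $a_0<p$, move all the zeros to kept variables. Otherwise, reduce $a_1$ to an equivalent number below $2p$ and put all the ones on kept variables. Lemma 3.1 now gives the claim.

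Let $G$ be the group of permutations of $R$ that preserve $f'$. A Boolean function that is invariant under a 3-cycle is symmetric in the three variables involved, so $G$ contains no 3-cycle. Let $B\subseteq R$ be a largest set that contains the support of no non-identity element of $G$.

Suppose that $|B|<t/2$. Then some non-identity $\sigma\in G$ is supported in $R\setminus B$. Let $j$ be a point that $\sigma$ moves. Some non-identity $\sigma'\in G$ is supported in $B\cup\{j\}$, and it must move $j$. The two supports meet in exactly one point, so the commutator of $\sigma$ and $\sigma'$ is a 3-cycle, a contradiction.

Thus $|B|\ge t/2$. Distinct permutations of $B$ turn $f'$ into distinct functions, so $|\mathcal C_{(2p+2)t}|\ge\lceil t/2\rceil!$. Since $\mathcal C$ is small, $t$ is bounded. □

**Corollary 3.3.** $|\mathcal C_n|=O(k^n)$.

*Proof.* A member of $\mathcal C_n$ is determined by its twin classes together with one of finitely many functions of the equivalence classes of the counts. □

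**Remark 3.4.** Suppose that the members of $\mathcal C$ have unboundedly many relevant variables. By Lemma 3.2, for every $n$ the class contains a non-constant symmetric function of $N\ge2n$ variables, say with $s_i\ne s_{i+1}$. If $i+n\le N$, then the projections $s_{i+\sum_{j\in S}x_j}$, for $S\subseteq[n]$, shatter the unit vectors. Otherwise the projections $s_{i+1-\sum_{j\in S}(1-x_j)}$ shatter their complements. So $\mathcal C_n$ has VC dimension at least $n$, and learning it takes $\Omega(n)$ queries [20].

### 3.2 Inflating a function

Let $g\in\mathcal C$ be symmetric in each of several disjoint *blocks*, all of size at least $3p$. An *inflation* of $g$ is obtained by adding to each block a number of new variables that is divisible by $p$. Its value on an input is the value of $g$ on any input that is the same outside the blocks and has an equivalent count on each block.

Such an input exists, because a count of total at least $4p$ has an entry of at least $2p$, from which $p$ can be subtracted. By Lemma 3.1 the choice of input does not matter. Closure under projections does not guarantee that an inflation lies in $\mathcal C$, but we have the following.

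**Lemma 3.5.** *For every $\varepsilon>0$ there is $T\ge3p$ with the following property. If all blocks have size at least $T$, and $h$ is a projection of an inflation of $g$, then $\mathrm{dist}_D(h,\mathcal C)\le\varepsilon$ for every $D$.*

*Proof.* It suffices to treat the inflation itself, since $D$ can be pushed forward along the projection. Suppose that for every $i\ge 3p$ there is a counterexample $g_i$, with blocks of size at least $i$, inflation $g_i^+$, and distribution $D_i$.

Write $g_i=G_i[N^i]$, where $N^i\in\mathbb N^k$ lists the sizes of the twin classes and $G_i$ is a function of the equivalence classes of their counts. Pass to a subsequence on which $G_i=G$ is fixed, and on which each coordinate of $N^i$ is either constant or tends to infinity with a fixed residue modulo $p$. Call coordinates of the second kind *growing*.

Take $i$ so large that every block lies in a growing class, and every growing class has size at least $2kp/\varepsilon$. Then $g_i^+=G[N']$, where $N'$ is obtained from $N^i$ by adding multiples of $p$ to growing coordinates. Choose $l$ with $N^l\ge N'$. In $g_l=G[N^l]$, replace the $N^l_c-N'_c$ surplus variables of each growing class $c$ by a single variable, chosen uniformly from the remaining $N'_c$.

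This gives a random member of $\mathcal C$ on the variables of $g_i^+$. On a fixed input it agrees with $g_i^+$, unless some chosen variable has a value that occurs fewer than $p$ times in its class. This has probability at most $\sum_c 2p/N'_c\le\varepsilon$, where the sum is over the growing classes. Hence some choice is $\varepsilon$-close to $g_i^+$ under $D_i$, a contradiction. □

Call $\mathcal C$ *stable* if, for some valid $p$ and some $T\ge3p$, all inflations along blocks of size at least $T$ lie in $\mathcal C$. For a stable class, $T$ does not depend on $\varepsilon$.

The classes in the first three items of the introduction are stable. To see this, take $p$ divisible by the modulus of the gates. A large enough block contains $3p$ variables that are wired identically, and wiring the new variables in the same way computes the inflation.

## 4 Distribution-free testing of small closed classes

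Let $T$ be given by Lemma 3.5 for $\varepsilon/4$. The hidden constants in this section depend only on $k$, $p$ and $T$.

### 4.1 Tables and shifts

Let $K\subseteq[n]$ be a set of bounded size. A *guess* is a family $(K_c)_{c\in I}$ of at most $k$ disjoint blocks in $K$, each of size at least $T$. The family may be empty.

A *table* is a function $F:\{0,1\}^K\to\{0,1\}$. We write $f_x$ for the table obtained from $f$ by fixing the variables outside $K$ as in $x$. It can be computed with $O(1)$ queries. A table is *regular* if it depends on each block only through the equivalence class of the count.

A *shift* is a vector $\mu\in\mathbb N^{I\times\{0,1\}}$ such that $p$ divides $\mu_{c,0}+\mu_{c,1}$ for every $c$. For a regular table $F$, let $F*\mu$ be the table obtained by inflating each $K_c$ with $\mu_{c,0}$ variables fixed to 0 and $\mu_{c,1}$ variables fixed to 1. This table is regular. Moreover, $(F*\mu)*\nu=F*(\mu+\nu)$, and equivalent shifts have the same effect. Unit vectors are denoted by $e_{c,b}$ and $e_c$.

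**Definition 4.1.** A regular table $F$ *absorbs* the pair $(c,b)$ if $F*pe_{c,b}=F$. An index $c$ is *loose* for $F$ if $F$ absorbs both $(c,0)$ and $(c,1)$.

Note that $F*\mu$ absorbs every pair that $F$ absorbs, and also every pair with $\mu_{c,b}\ge p$. For $a\in\mathbb N^I$, define the shift
$$\delta_b(a)=\sum_c a_c\big((p-1)e_{c,b}+e_{c,1-b}\big).$$
It simulates flipping $a_c$ variables of type $c$ from $b$ to $1-b$.

If $a$ is supported on indices that are loose for $F$, we write $F+a$ for $F*\delta_0(a)$. The table $F$ is unchanged by $p\,\delta_0(a)$ and by $\delta_0(a)+\delta_1(a)$. Hence this is a group action of the vectors modulo $p$ with such support, and
$$F*\delta_b(a)=F+(-1)^ba. \tag{4.1}$$
Let $\mathrm{Orb}(F)$ be the orbit of $F$. Tables in one orbit are shifts of each other, so they absorb the same pairs. The orbits therefore partition the regular tables.

A guess is *correct* if $f\in\mathcal C$ and the blocks are exactly the sets $K\cap V$, where $V$ ranges over the twin classes of $f$ with $|K\cap V|\ge T$. In that case we write $V_c$ for the twin class containing $K_c$, and call the variables in these classes *visible*. For a correct guess, every table $f_x$ is regular.

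A variable $j\notin K$ *imitates $c$ at $x$* if the function obtained from $f$ by fixing the variables outside $K\cup\{j\}$ as in $x$ is symmetric in $K_c\cup\{j\}$. This can be checked with $O(1)$ queries. For a correct guess, the members of $V_c\setminus K$ imitate $c$ everywhere.

**Lemma 4.2.** *Suppose that the guess is correct.*

1. *If $x$ equals $b$ on at least $p$ variables of $V_c\setminus K$, then $f_x$ absorbs $(c,b)$.*
2. *If $j$ imitates $c$ at $x$, $x_j=b$, and $\mu$ is a shift with $\mu_{c,b}\ge p$, then*
$$f_{x^{\neg j}}*\mu=(f_x*\mu)*\delta_b(e_c).$$

*Proof.* For the first item, $p$ additional copies of $b$ do not change the equivalence class of the count on $V_c$, so Lemma 3.1 applies.

For the second item, both sides are values of the restriction of $f$ to $K\cup\{j\}$ at $x$, which belongs to $\mathcal C$. Count $j$ as part of $K_c$. Up to equivalence, the left side adds $\mu+e_{c,1-b}$ to the counts of its argument, and the right side adds $\mu+pe_{c,b}+e_{c,1-b}$. These two vectors are equivalent, so Lemma 3.1 applies again. □

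### 4.2 The tester

The state of the tester consists of $K$ and a bounded set $W$ of points. Given a state and a guess, the tester runs a *trial*. A trial either accepts, aborts, or *extends* the state. It aborts whenever it computes a table that is not regular. Let $\tau=2^{2^{|K|}}$ be the number of possible tables.

A trial begins with the following procedure.

> **Algorithm 1. Preparation**
>
> 1. Draw $q=\Theta(\sqrt n+(\log n)/\varepsilon)$ points from $D$, and let $\Pi$ be the set of their tables. Set $E\leftarrow\emptyset$.
> 2. For each $F\in\Pi$, let $u^F$ be the first sample point with table $F$. Let $U^F$ be the set of $j\notin K$ at which some sample point with table $F$ differs from $u^F$. Let $\sigma_F$ be the sum of $pe_{c,b}$ over the pairs that $F$ absorbs, and put
> $$F[Z]=f_{(u^F)^{\neg Z}}*\sigma_F.$$
> Note that $F[\emptyset]=F$.
> 3. For each $F\in\Pi$, while $F[U^F]\notin\mathrm{Orb}(F)$:
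>    - By binary search, find $j\in U^F$ with $F[U^F_{<j}]\in\mathrm{Orb}(F)$ and $F[U^F_{\le j}]\notin\mathrm{Orb}(F)$.
>    - Move $j$ from $U^F$ to $E$. Charge it to a sample point with table $F$ that differs from $u^F$ at $j$.
>    - If some sample point has been charged $2kp$ variables, end the trial and extend $K$ by these variables.

Suppose that the trial continues, so that $|E|\le2kpq$. We need some more notation.

**Atoms.** Partition $[n]\setminus(K\cup E)$ into at most $4^\tau$ *atoms*, according to the values $u^F_j$ and membership in $U^F$, for all $F\in\Pi$. For an atom $\Lambda$, let $u^F_\Lambda$ be the common value of $u^F$ on $\Lambda$.

- $\Lambda$ is *free* for $F$ if $\Lambda\subseteq U^F$.
- A bit $b$ is *legal* for $(\Lambda,F)$ if $\Lambda$ is free for $F$ or $b=u^F_\Lambda$.
- An index $c$ is *safe* for $\Lambda$ if every $F\in\Pi$ absorbs $(c,b)$ for every $b$ that is legal for $(\Lambda,F)$.

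**Linear maps.** Let $A_\Lambda\le\mathbb Z_p^I$ consist of the vectors supported on indices that are safe for $\Lambda$. For $Z\subseteq\Lambda$, consider the vectors $a\in A_\Lambda$ such that
$$F[Z]=F+(-1)^{u^F_\Lambda}a\quad\text{for every } F\in\Pi\text{ for which }\Lambda\text{ is free}.$$
For $Z=\emptyset$ they form a subgroup $N_\Lambda$. In general, either they form a coset $\Psi_\Lambda(Z)\in A_\Lambda/N_\Lambda$, or there are none. If there are none, or if a table involved is not regular, set $\Psi_\Lambda(Z)=\bot$.

For $v\in\mathbb Z_p^\Lambda$, written with entries in $\{0,\dots,p-1\}$, let
$$\Theta_\Lambda(v)=\sum_{l=1}^{p-1}\Psi_\Lambda(\{j:v_j\ge l\}),$$
where a sum involving $\bot$ equals $\bot$. Note that $\Theta_\Lambda(0)=0$. We write $1_Z$ for the indicator vector of $Z$.

To *audit* $v$, we check for $\Theta(1)$ uniform vectors $r$ that
$$\Theta_\Lambda(v)+\Theta_\Lambda(r)=\Theta_\Lambda(v+r)\ne\bot.$$
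If a check fails, we truncate $v$ and $r$ to prefixes of $\Lambda$, setting the other entries to 0. Binary search finds a variable $j$ at which the check passes from true to false, and we *complain about* $\{j\}$.

**Labels.** An index $c$ is a *label* of $j\in\Lambda$ if $c$ is safe for $\Lambda$, the vector $e_c$ lies in the coset $\Theta_\Lambda(1_{\{j\}})$, and $j$ imitates $c$ at every point of $W$. If $j$ has a label, let $c(j)$ be the first one.

**Anchors.** Fix an *anchor* $y_\Lambda$ in each atom. For a point $x$, let $b_\Lambda=x_{y_\Lambda}$. Let $\rho(x)$ be the point obtained from $x$ by overwriting each atom $\Lambda$ with $b_\Lambda$, and let $\Delta$ be the set of coordinates in which $x$ and $\rho(x)$ differ. Put
$$\eta=\sum_\Lambda\ \sum_{c\text{ safe for }\Lambda}pe_{c,b_\Lambda},\qquad \Xi(Z)=f_{\rho(x)^{\neg Z}}*\eta\quad\text{for }Z\subseteq\Delta.$$
All of these depend on $x$.

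The point $x$ is *familiar* if its table $F=f_x$ lies in $\Pi$ and every $b_\Lambda$ is legal for $(\Lambda,F)$. In this case $\Xi(\Delta)=F*\eta=F$. We then let $\Delta_1$ be the part of $\Delta$ that lies in atoms free for $F$, and we let $\Delta_0=\Delta\setminus\Delta_1$.

The next procedure halts as soon as it accepts, aborts, complains or refutes.

> **Algorithm 2. Verification**
>
> 1. Draw $\Theta((|E|+1)/\varepsilon)$ points. Look for $g\in\mathcal C$, on the variables $K\cup E\cup\{y_\Lambda\}_\Lambda$, that is symmetric in every block and satisfies $g_x=f_{\rho(x)}$ at all these points. If there is none, abort.
> 2. For every atom $\Lambda$, audit $\Theta(1)$ uniform vectors in $\mathbb Z_p^\Lambda$.
> 3. Draw $\Theta(1/\varepsilon)$ points and discard the unfamiliar ones. If the sets $\Delta_0$ of the remaining points have total size above $\Theta(\sqrt n/\varepsilon)$, accept.
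> 4. For each remaining point $x$, with $F=f_x$, do the following.
>
>    (a) Set $R\leftarrow\emptyset$ and $S\leftarrow\Delta_1$. While $\Xi(\Delta_0\cup R)\notin\mathrm{Orb}(F)$, use binary search to find $j\in S$ with
>    $$\Xi(\Delta_0\cup R\cup S_{<j})\notin\mathrm{Orb}(F),\qquad \Xi(\Delta_0\cup R\cup S_{\le j})\in\mathrm{Orb}(F),$$
>    add $j$ to $R$, and set $S\leftarrow S_{<j}$. If $|R|$ exceeds $2kp$, complain about $R$.
>
>    (b) Let $J=\Delta_0\cup R$. For each $j\in J$, audit $1_{\{j\}}$. If $j$ has no label, complain about $\{j\}$. If $j$ does not imitate $c(j)$ at $w=\rho(x)^{\neg J_{<j}}$, *refute* with the pair $(j,w)$. After all of $J$ is processed, abort unless
>    $$\Xi(J)=\Xi(\emptyset)*\sum_{j\in J}\delta_{1-x_j}(e_{c(j)}).\tag{4.2}$$
>
>    (c) Let $Z=\Delta_1\setminus R$. Audit $1_{Z\cap\Lambda}$ for every atom $\Lambda$ that is free for $F$, and check that
>    $$\Xi(J\cup Z)=\Xi(J)+\sum_{\Lambda\text{ free for }F}(-1)^{b_\Lambda}\Theta_\Lambda(1_{Z\cap\Lambda}).\tag{4.3}$$
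>    If this fails, use binary search over the prefixes of $Z$ to find a variable $j$ at which (4.3) passes from true to false, and complain about $\{j\}$. An equation involving $\bot$ counts as false.
> 5. Accept.

The search in Step 4(a) is possible because $\Xi(\Delta_0\cup R\cup S)\in\mathrm{Orb}(F)$ holds throughout. Equation (4.3) makes sense because $N_\Lambda$ fixes every table in $\mathrm{Orb}(F)$ when $\Lambda$ is free for $F$.

> **Algorithm 3. Test for $\mathcal C$**
>
> A trial runs Algorithm 1, and then runs Algorithm 2 up to $kp\,4^\tau$ times with fresh randomness.
>
> - If a verification accepts or aborts, so does the trial.
> - If it refutes with $(j,w)$, the trial ends, extending $K$ by $j$ and $W$ by $w$.
> - If it complains, the variables concerned are moved from their atoms to $E$. Empty atoms are dropped, anchors are chosen again, and the next verification starts.
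> - If all the verifications complain, the trial extends $K$ by all variables complained about.
>
> Start with $K=W=\emptyset$. At each state, run one trial for every guess, and recurse on every extended state, to a depth of $kT+k^2+1$ trials. Accept if some trial accepts, and reject otherwise.

The size of an extension is bounded in terms of $k$, $p$ and $|K|$. Hence $|K|$, $|W|$, the number of trials and the number of verifications are all at most some constant $M=M(k,p,T)$. The constants in the $\Theta(\cdot)$ notation are chosen after $M$.

### 4.3 The analysis of the tester

We begin with the case $f\in\mathcal C$. For a correct guess, call a variable $j\in\Lambda$ *good* if $j\in V_c$ for some $c$ that is safe for $\Lambda$.

**Claim 4.3.** *Suppose that the guess is correct. If Algorithm 1 extends $K$, then it adds an invisible variable. Otherwise, every atom contains fewer than $kp$ variables that are visible but not good.*

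*Proof.* Suppose that $j\in V_c$ is removed from $U^F$ and charged to $x$. If $c$ were loose for $F$, then Lemma 4.2(2) would give $F[U^F_{\le j}]=F[U^F_{<j}]\pm e_c$, contrary to the choice of $j$. So $F$ fails to absorb some pair $(c,b)$. By Lemma 4.2(1), each of $x$ and $u^F$ equals $b$ on fewer than $p$ variables of $V_c\setminus K$. They therefore differ on fewer than $2p$ of these variables. Thus fewer than $2kp$ visible variables are charged to $x$, which proves the first statement.

For the second statement, we show that $c$ is safe for $\Lambda$ whenever $|V_c\cap\Lambda|\ge p$. By Lemma 4.2(1), every $F\in\Pi$ absorbs $(c,u^F_\Lambda)$. If $\Lambda$ is free for $F$, the same lemma shows that $F[U^F]$ absorbs $(c,1-u^F_\Lambda)$. So does $F$, since the two tables are in the same orbit. □

**Claim 4.4.** *Suppose that the guess is correct. Then Algorithm 2 does not abort, and every complaint contains a variable that is not good.*

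*Proof.* All tables are regular, and the projection $g=f\circ\rho$ passes Step 1. Equation (4.2) follows by applying Lemma 4.2(2), with $\mu=\eta$, to the members of $J$ in increasing order. The lemma applies because the imitation checks have passed and $c(j)$ is safe for the atom of $j$. So there is no abort.

Let $j\in V_c\cap\Lambda$ be good. Lemma 4.2(2), with $\mu=\sigma_F$, gives $\Psi_\Lambda(Z\cup\{j\})=\Psi_\Lambda(Z)+e_c$ for $j\notin Z$. In particular, one side is $\bot$ exactly when the other is. So if $v$ and $v'$ differ only at $j$, then
$$\Theta_\Lambda(v')=\Theta_\Lambda(v)+(v'_j-v_j)e_c.\tag{4.4}$$

This has three consequences:

- The check of an audit cannot pass from true to false at $j$.
- The index $c$ is a label of $j$.
- Equation (4.3) cannot pass from true to false at $j$. Including $j$ adds $(-1)^{b_\Lambda}e_c$ to the right side by (4.4), and to the left side by Lemma 4.2(2) and (4.1).

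It remains to consider a complaint about $R$. Suppose that the good variable $j$ is added when $R$ already contains $p$ variables of $V_c$ on which $x$ equals $x_j$. Let $F'=\Xi(\Delta_0\cup R\cup S_{<j})$. This table absorbs $(c,x_j)$ by Lemma 4.2(1), and it absorbs $(c,1-x_j)$ because of $\eta$. So $c$ is loose for $F'$, and $\Xi(\Delta_0\cup R\cup S_{\le j})=F'\pm e_c$ is in the orbit of $F'$. This contradicts the choice of $j$. Hence $R$ contains at most $2kp$ good variables. □

**Lemma 4.5.** *If $f\in\mathcal C$, then Algorithm 3 always accepts.*

*Proof.* Call two twin classes $V,V'$ *separated* if there are $i\in K\cap V$, $i'\in K\cap V'$ and $w\in W$ such that exchanging $i$ and $i'$ changes $f_w$. Define
$$\Phi=\sum_V\min(|K\cap V|,T)+\#\{\text{separated pairs}\}.$$
Then $\Phi\le kT+k^2$, and $\Phi$ does not decrease when $K$ and $W$ grow. A trial with the correct guess does not abort. It therefore suffices to show that every extension made by such a trial increases $\Phi$.

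Adding an invisible variable to $K$ increases $\Phi$. This covers extensions made by Algorithm 1. If all $kp\,4^\tau$ verifications complain, then their complaints are disjoint, and each contains a variable that is not good. By Claim 4.3, one of these variables is invisible.

Finally, consider a refutation $(j,w)$, and let $c=c(j)$. Since $j$ does not imitate $c$ at $w$, its twin class $V'$ differs from $V_c$, and the two classes are separated after the extension. Suppose that they were separated before it, by $i\in K_c$, $i'\in K\cap V'$ and $w'\in W$. Consider the restriction of $f$ to $K\cup\{j\}$ at $w'$. There $j$ is a twin of $i'$. It is also a twin of $i$, because $c$ is a label of $j$. So $i$ and $i'$ are twins of this restriction, a contradiction. □

We now turn to arbitrary functions and arbitrary guesses. The idea is that a verification implicitly defines a function that is close to $\mathcal C$, and compares it with $f$.

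**Lemma 4.6.** *If $\mathrm{dist}_D(f,\mathcal C)>\varepsilon$, then Algorithm 3 accepts with probability at most $1/3$.*

*Proof.* Let $\beta=1/(18M)$. We show that each verification accepts with probability at most $6\beta$.

THE PREPARATION SAMPLE. Call a triple $(F,j,b)$ *unseen* if no point $x$ drawn by Algorithm 1 has $f_x=F$ and $x_j=b$. The *weight* of the triple is the probability of this event for $x\sim D$. If $j\in\Lambda$ and $b$ is not legal for $(\Lambda,F)$, then $(F,j,b)$ is unseen.

Except with probability $\beta$, every unseen triple has weight at most $\varepsilon/(16\tau4^\tau)$. The unfamiliar points are covered by at most $2\tau+\tau4^\tau$ unseen triples, so their total weight is then at most $\varepsilon/8$.

A triple of weight $\pi$ is unseen and realized by a fresh point with probability $\pi(1-\pi)^q\le1/q$. So a fresh point realizes at most $2n\tau/q=O(\sqrt n)$ unseen triples in expectation, and this number bounds $|\Delta_0|$. By Markov's inequality, Step 3 accepts with probability at most $\beta$.

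THE FIRST TWO STEPS. By Corollary 3.3, there are $2^{O(|E|+1)}$ candidates for $g$ in Step 1. Except with probability $\beta$, every candidate that passes satisfies
$$\Pr_{x\sim D}[g_x\ne f_{\rho(x)}]\le\varepsilon/8.$$

Except with probability $\beta$, Step 2 passes only if, for every atom, the audit check fails on at most $1/20$ of the pairs $(v,r)$. Apply Fact 2.3, reading $\bot$ as 0. We obtain homomorphisms $H_\Lambda:\mathbb Z_p^\Lambda\to A_\Lambda/N_\Lambda$ such that, whenever $\Theta_\Lambda(v)\ne H_\Lambda(v)$, each check in an audit of $v$ fails with probability at least $4/5$.

THE CONSTRUCTION OF $h$. For $j\in\Lambda$, choose $a_j\in\{0,\dots,p-1\}^I$ in the coset $H_\Lambda(1_{\{j\}})$. If $j$ has a label and $\Theta_\Lambda(1_{\{j\}})=H_\Lambda(1_{\{j\}})$, choose $a_j=e_{c(j)}$. For every point $x$, let
$$\mu=\sum_\Lambda\sum_{j\in\Lambda}\sum_c a_{j,c}\big(e_{c,x_j}+(p-1)e_{c,b_\Lambda}\big),\qquad h(x)=\big(g_x*(\eta+\mu)\big)(x_K).$$

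The function $h$ is a projection of an inflation of $g$. Indeed, $\eta$ adds to $K_c$ a total of $p$ copies of the variable $y_\Lambda$ for each atom for which $c$ is safe. For each $j\in\Lambda$, the shift $\mu$ adds $a_{j,c}$ copies of the variable $j$ and $(p-1)a_{j,c}$ copies of $y_\Lambda$. By Lemma 3.5, $\mathrm{dist}_D(h,\mathcal C)\le\varepsilon/4$, and so $\mathrm{dist}_D(f,h)>3\varepsilon/4$.

COMPARING $h$ WITH $f$. Let $B$ be the set of familiar points $x$ with $g_x=f_{\rho(x)}$ and $h(x)\ne f(x)$. Its weight exceeds $\varepsilon/2$. Except with probability $\beta$, Step 3 draws a point of $B$. Let $x$ be the first such point.

The vectors to be audited for $x$ in Step 4 do not depend on the randomness of the audits. Suppose that $\Theta_\Lambda$ and $H_\Lambda$ agree on all of them, and that Step 4 runs to completion on $x$. A variable $j\in\Lambda\setminus\Delta$ contributes to $\mu$ only multiples of $pe_{c,b_\Lambda}$ with $c$ safe for $\Lambda$, and these have no effect in the presence of $\eta$. Therefore
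$$
\begin{aligned}
g_x*(\eta+\mu)&=\Xi(\emptyset)*\sum_{j\in\Delta}\delta_{1-x_j}(a_j)\\
&=\Xi(J)*\sum_{j\in Z}\delta_{1-x_j}(a_j)&&\text{by (4.2)}\\
&=\Xi(J)+\sum_{\Lambda\text{ free for }f_x}(-1)^{b_\Lambda}H_\Lambda(1_{Z\cap\Lambda})&&\text{by (4.1)}\\
&=\Xi(\Delta)=f_x&&\text{by (4.3).}
\end{aligned}
$$
This gives $h(x)=f(x)$, contrary to $x\in B$.

So Step 5 is reached only if some audited vector has $\Theta_\Lambda(v)\ne H_\Lambda(v)$. The first such vector survives its audit with probability at most $\beta$. The six failure probabilities add up to $6\beta$, and a union bound over the $M$ verifications completes the proof. □

**Theorem 4.7.** *Let $\mathcal C$ be a small closed class. For every fixed $\varepsilon>0$, Algorithm 3 is a one-sided error distribution-free tester for $\mathcal C$ with query complexity $O(\sqrt n\log n)$. If $\mathcal C$ is stable and $\varepsilon\ge n^{-1/2}$, then the complexity is $O(\sqrt n\log n/\varepsilon)$, with a constant that depends only on $\mathcal C$.*

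*Proof.* Correctness follows from Lemmas 4.5 and 4.6. Algorithm 1 makes $O(q\log n)$ queries. In Algorithm 2, Step 1 makes $O(q/\varepsilon)$ queries and the binary searches make $O((\log n)/\varepsilon)$ queries. In addition, each of $O(\sqrt n/\varepsilon)$ variables is examined with $O(1)$ queries. The total is
$$O\big((\sqrt n+(\log n)/\varepsilon)(\log n+1/\varepsilon)\big).$$
The constant depends only on $k$, $p$ and $T$, and for a stable class $T$ does not depend on $\varepsilon$. □

## 5 Classes with and without long monomials

Say that $\mathcal C$ *has long monomials* if, for every $m$, it contains at least one of the functions AND, OR, NAND and NOR of $m$ variables.

### 5.1 Classes without long monomials

**Lemma 5.1.** *If $\mathcal C$ does not have long monomials, then for every fixed $\varepsilon$ it has a one-sided error distribution-free tester with $O(\log n)$ queries.*

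*Proof.* Let $m$ be such that none of the four functions of $m$ variables lies in $\mathcal C$. Consider a symmetric member of $\mathcal C$ with values $s_0,\dots,s_N$, where $N\ge(m+2)p$.

If $s_i\ne s_{i+p}$ for some $i<p$, then by Lemma 3.1 the projection $s_{i+p(x_1+\dots+x_m)}$ is OR or NOR. In the same way, $s_{N-i}\ne s_{N-i-p}$ with $i<p$ would give AND or NAND. So $s_i$ depends only on $i$ modulo $p$. If we take $T\ge(m+2)p$, it follows that under a correct guess every table $f_x$ absorbs every pair.

Modify Algorithm 1 by taking $q=\Theta((\log n)/\varepsilon)$, setting $U^F=[n]\setminus K$, and omitting Step 3. Under a correct guess every visible variable is now good, so Claim 4.3 holds trivially. All atoms are free, so $\Delta_0$ is always empty. The rest of the analysis is unchanged. Since now $|E|=O(1)$, the tester makes $O(\log n)$ queries. □

### 5.2 Classes with long monomials

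A lower bound for monomials does not automatically apply to a larger class, because the negative instances may be close to that class. We combine the overlapping-block construction of Chen and Xie [11] with a gadget that no member of $\mathcal C$ realizes.

From now on, points are identified with their sets of ones. In lower bounds we assume, without loss of generality, that the tester draws all its samples first and obtains their values by queries.

**Lemma 5.2.** *If $\mathcal C$ has long monomials, then for some $\varepsilon>0$ every distribution-free tester for $\mathcal C$ makes $\Omega(n^{1/3}/\log^3n)$ queries.*

*Proof.* Complementing the output, or all the inputs, preserves smallness, closure and query complexity. So we may assume that $\mathcal C$ contains all disjunctions of variables.

Choose $m$ with $|\mathcal C_m|<2^{\binom m2}$. There is a graph $\Gamma$ on $[m]$ whose edge indicator agrees with no member of $\mathcal C_m$ on all inputs of weight two. Let $\varepsilon=1/m^2$. Omitting roundings, let
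$$q=n^{1/3}/\log^3n,\qquad \ell=\log^2n,\qquad r=n^{2/3},\qquad P=n^{1/3}/4.$$

THE CONSTRUCTION. Assign the following roles to the variables uniformly at random.

- There are $P$ disjoint *chunks* of $r$ variables each.
- There is one *special* variable $\alpha_{i,e}$ for each *gadget* $i\in[r]$ and each edge $e$ of $\Gamma$.
- The remaining $(3/4-o(1))n$ variables are *traps*.

Each gadget $i$ independently chooses $m$ disjoint random *groups* of $\ell$ chunks, indexed by $u\in[m]$. Let $B_{i,u}$ consist of the chunks of group $u$ together with the variables $\alpha_{i,e}$ for which $\min e=u$. For a pair $e=\{u,v\}$, let $B_{i,e}=B_{i,u}\cup B_{i,v}$. A set *covers* a group if it meets more than half of its chunks.

In the negative instance, $f_{\rm no}(Q)=1$ exactly when $Q$ contains a trap, or contains some $\alpha_{i,e}$ while covering no group of gadget $i$ outside $e$. The distribution is that of $B_{i,e}$ for a uniform gadget $i$ and a uniform pair $e$.

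Note that $f_{\rm no}(B_{i,e})=1$ exactly when $e$ is an edge of $\Gamma$. The sets $B_{i,1},\dots,B_{i,m}$ are disjoint, so by closure every member of $\mathcal C$ errs on some pair in every gadget. Hence the distance from $\mathcal C$ exceeds $\varepsilon$.

In the positive instance, each gadget chooses a uniform pair $e_i$, and the distribution is that of $B_{i,e_i}$ for a uniform $i$. If $e_i$ is an edge, call $\alpha_{i,e_i}$ *active*. The function $f_{\rm yes}$ is the disjunction of the traps and the active variables.

THE COUPLING. With probability $1-o(1)$, the $q$ samples come from distinct gadgets. Given this, the roles, groups and samples have the same joint distribution in the two instances. So it suffices to run a deterministic $q$-query algorithm on $f_{\rm yes}$, and show that with probability $1-o(1)$ the two functions agree on all its queries.

A query on which they disagree contains no trap, and satisfies one of the following for some gadget $i$:

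- (A) it covers a group of gadget $i$ outside $e_i$;
- (B) it contains an inactive special variable of gadget $i$, and fails to cover one of the two groups in $e_i$.

Reveal the roles of all variables in the samples. For each query, scan its other variables and reveal their roles until a trap is met. A newly revealed variable is a trap with probability at least $1/2$, and is special with probability $O(n^{-1/3})$. So with probability $1-o(1)$, at most $3q$ variables are revealed by scans, and none of them is special. In that case the trap-free queries contain only special variables from the samples, and together they meet at most $2q\ell+3q=o(P)$ chunks.

BOUNDING (A). The run does not depend on the choice of the groups outside the pairs $e_i$. Such a group has more than half of its chunks in a given set of $o(P)$ chunks with probability at most $2^\ell\cdot o(1)^{\ell/2}=n^{-\omega(1)}$. A union bound rules out (A).

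BOUNDING (B). By a similar estimate, we may assume that each group in each sample has at least $0.9\ell$ *private* chunks, which occur in no other sample. For a sampled gadget $i$, let $Y_i$ consist of the variables in the private chunks of its sample, together with the inactive special variables of that sample.

Permuting $Y_i$ changes neither the samples nor $f_{\rm yes}$. So, given the run, the roles within $Y_i$ are uniformly arranged. Fix a query $Q$.

If $|Q\cap Y_i|\le20\ell$, then $Q\cap Y_i$ contains a special variable with probability $O(1/r)$.

Suppose that $|Q\cap Y_i|>20\ell$. If $Q$ fails to cover one of the two groups, then it misses at least $0.4\ell$ private chunks of that group, and these make up at least $1/6$ of $Y_i$. This has probability at most $2\cdot2^\ell(5/6)^{20\ell}=n^{-\omega(1)}$.

Summing over the queries and the sampled gadgets gives $O(q^2/r)=o(1)$. □

The two lemmas together give the dichotomy.

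**Theorem 5.3.** *Let $\mathcal C$ be a small closed class, and let $\varepsilon>0$ be a sufficiently small constant. If $\mathcal C$ does not have long monomials, then its distribution-free testing complexity is $O(\log n)$. Otherwise, the complexity is $\widetilde\Omega(n^{1/3})$ and $O(\sqrt n\log n)$.*

## 6 The optimality of Theorem 4.7

### 6.1 The exponent

Let $\mathcal{MP}_{s,m}$ be the class of all Boolean functions of $s$ monomials and $m$ parities. It is small, closed and stable.

**Theorem 6.1.** *For every $0<\gamma<1/2$ there are $s$, $m$ and $\varepsilon>0$ such that every distribution-free tester for $\mathcal{MP}_{s,m}$ makes $\Omega(n^{1/2-\gamma})$ queries.*

*Proof.* Let $r=\lceil1/\gamma\rceil$ and $s=r^2$. Choose $d$ so large that $m=(s-1)d+\lceil\log_2(sd)\rceil$ satisfies $4^s2^m\le2^{sd}/4$. Let $\varepsilon=1/(8sd)$.

THE CONSTRUCTION. An input consists of a set $X\subseteq[n]$ and $\lceil\log_2(sd)\rceil$ further bits, which encode a pair $(i,l)\in[s]\times[d]$. The function is 0 on unused codes.

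Let $A_1,\dots,A_s\subseteq[n]$ be independent random sets, each containing every element independently with probability $\theta=n^{-1/(2s)}$. Call $j$ *central* if it lies in all of them. Give each $j$ an independent vector $b_j=(b_{j,1},\dots,b_{j,s})\in(\mathbb F_2^d)^s$, and define
$$f(i,l,X)=\begin{cases}\sum_{j\in X}b_{j,i,l}&\text{if }X\subseteq A_i,\\0&\text{otherwise.}\end{cases}$$
Under $D$, the pair $(i,l)$ is uniform, and $X$ contains each element of $A_i$ independently with probability $n^{-1/2}$.

In the negative instance, $b_j$ is uniform. In the positive instance, it is uniform subject to $\sum_ib_{j,i}=0$. In the positive case, the $sd$ parities are determined by $(s-1)d$ of them. Each condition $X\subseteq A_i$ is a monomial and each code bit is a parity, so $f\in\mathcal{MP}_{s,m}$.

THE NEGATIVE INSTANCE IS FAR. With probability $1-o(1)$ there are $(1+o(1))\sqrt n$ central variables. Then $X$ contains exactly one of them with probability more than $1/4$. Given this event, that variable is uniform and independent of the rest of the input.

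Suppose that $h\in\mathcal{MP}_{s,m}$ is $\varepsilon$-close to $f$. By averaging, there are sets $Z_i\subseteq A_i$ of non-central variables such that $h$ errs on at most a $1/(2sd)$ fraction of the points $(i,l,Z_i\cup\{j\})$ with $j$ central. So for at least half of the central $j$,
$$b_{j,i,l}=h(i,l,Z_i\cup\{j\})+f(i,l,Z_i)\qquad\text{for all }i,l.$$
The right side depends only on the twin class of $j$ in $h$, and $h$ has at most $4^s2^m$ twin classes. Thus half of the central vectors $b_j$ lie in one set that contains at most a quarter of all possible vectors. There are boundedly many such sets, so this has probability $o(1)$.

THE INSTANCES ARE INDISTINGUISHABLE. Let $q=n^{1/2-\gamma}$. Say that a query $(i,l,X)$ with $X\subseteq A_i$ *exposes* each $j\in X$ for $i$. The answers depend only on the sets $A_i$ and on the vectors $b_{j,i}$ of exposed pairs.

In both instances, any $s-1$ components of $b_j$ are uniform and independent. So the two runs can be coupled to agree until some variable is exposed for every $i$. We show that in the negative instance this has probability $o(1)$.

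Let $C_i$ be the union of the sampled sets whose first index is $i$. The expected number of central variables that lie in at least $r$ of the sets $C_i$ is at most
$$n\theta^s\,2^s(qn^{-1/2})^r\le2^sn^{-1/2}=o(1).$$

Given the samples, the events $j\in A_i$, for $j\notin C_i$, are independent and have probability at most $\theta$. To answer a query $(i,l,X)$, scan $X\setminus C_i$. Reveal all the memberships of each scanned variable, and stop at the first variable outside $A_i$.

Each newly revealed variable stops the scan with probability at least $1/2$, so at most $2q$ variables are revealed in expectation. A newly revealed variable that lies in fewer than $r$ of the sets $C_i$ is central with probability at most $\theta^{s-r}$. The probability that this ever happens is at most
$$2q\,\theta^{s-r}=2n^{-\gamma+1/(2r)}=o(1).$$

A variable that is exposed for every $i$ is central, and either lies in every $C_i$ or has been scanned. The two estimates show that, with probability $1-o(1)$, there is no such variable. □

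### 6.2 The size condition

We use the following theorem of Bogdanov, Obata and Trevisan [5]. There are constants $d$ and $0<\varepsilon_0<1/2$ such that, among $n$-vertex graphs of maximum degree $d$, it takes $\Omega(n)$ adjacency-list queries to distinguish the 3-colorable graphs from those that cannot be made 3-colorable by deleting at most $\varepsilon_0dn$ edges.

**Theorem 6.2.** *There is a closed class with $|\mathcal C_n|=2^{O(n\log n)}$ for which every distribution-free tester, with distance parameter $\varepsilon_0$, makes $\Omega(n)$ queries.*

*Proof.* For a graph $G$, let $f_G(X)=1$ exactly when $X$ is an edge of $G$. Let $\mathcal C$ consist of all projections of the functions $f_{G'}$, where $G'$ is 3-colorable and has maximum degree at most $d$.

A member $h$ of $\mathcal C_n$ is given by such a graph $G'$ and disjoint vertex sets $S_0,\dots,S_n$. It accepts $X$ exactly when $S_0\cup\bigcup_{j\in X}S_j$ is an edge. A set $S_j$ with more than two vertices forces the value 0 whenever it is used. The other sets contain at most $2n+2$ vertices in total. Hence $|\mathcal C_n|=2^{O(n\log n)}$.

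We claim that if $h(\emptyset)=0$, then the pairs accepted by $h$ form a 3-colorable graph.

- If $|S_0|\ge2$, then $h$ is identically 0.
- If $|S_0|=1$, then each accepted pair has set sizes $\{0,1\}$, so the graph is bipartite.
- If $S_0=\emptyset$, then the pairs with sizes $\{0,2\}$ form a bipartite graph, and the pairs with sizes $\{1,1\}$ form a subgraph of $G'$. These two graphs are vertex-disjoint.

Given a graph $G$ of maximum degree $d$, define $D$ as follows. With probability $1/2$, output $\emptyset$. Otherwise, choose a uniform entry among the $dn$ entries of the adjacency lists, and output the corresponding edge, or $\emptyset$ if the entry is empty. Each edge has weight $1/(dn)$. Samples from $D$ and queries to $f_G$ can be simulated with $O(d)$ queries to $G$ each.

If $G$ is 3-colorable, then $f_G\in\mathcal C$. Conversely, suppose that $h\in\mathcal C$ is $\varepsilon_0$-close to $f_G$. Then $h(\emptyset)=0$, and $h$ accepts all but at most $\varepsilon_0dn$ edges of $G$. By the claim, deleting the other edges makes $G$ 3-colorable. So a tester for $\mathcal C$ solves the problem of [5], and must make $\Omega(n)$ queries. □
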